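# EFX for Chores: Non-Existence and Inapproximability by Pigeonhole

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of indivisible chores under envy-freeness up to any item (EFX). Christoforidis and Santorinaios (2024) showed that three agents with superadditive costs may have no EFX allocation of six chores, and that no approximation factor can be guaranteed. We give a two-paragraph proof of their theorem, with the same numbers of agents and chores. In our variant of their instance, each agent splits the chores into two groups and pays a penalty for every pair she receives from the same group. The pigeonhole principle then forces all bundles to be pairs, and two further comparisons give a contradiction. The costs are supermodular, and they can be chosen with strictly positive marginals.

## 1 Introduction

Indivisible items cannot always be divided without envy, so fair division relies on relaxations of envy-freeness. A prominent one is *envy-freeness up to any item* (EFX) (Caragiannis et al., 2019). For chores, it asks that an agent who drops any one of her chores should find the remainder no more costly than anyone else's bundle.

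Christoforidis and Santorinaios (2024) proved that this can be impossible for three agents with superadditive costs, even up to an arbitrarily large factor. Their instance has only six chores, but they verify it by a nested case analysis of who holds which of three special chores. We show that a change to the cost functions makes this analysis unnecessary.

### 1.1 Our Contributions

Our main contribution is a short, self-contained proof of their theorem.

- For every $k>1$, there is an instance with three agents, six chores, and monotone supermodular (hence superadditive) costs that has no $\alpha$-EFX allocation for any $1\le\alpha<k$ (Theorem 1).
- The same proof applies to a variant with strictly positive marginal costs. It also recovers the lower bound of $2^{1/3}$ of Christoforidis (2026) for three agents with subadditive costs (Corollary 1).

We keep the chores and the single-chore costs of the original instance, as well as the pairs it penalizes. The new ingredient is to penalize also the three pairs formed by the chores of positive cost. The pairs penalized by an agent then form two cliques covering all the chores, so *every* three chores contain one. A single inequality now excludes all allocations with unequal bundle sizes, whoever holds the special chores.

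### 1.2 Related Work

**EFX for goods.** EFX allocations exist for two agents with monotone valuations (Plaut and Roughgarden, 2020) and for three additive agents (Chaudhury et al., 2024). They can fail to exist for three submodular agents and eight goods (Akrami et al., 2026; Mackenzie and Suzuki, 2026). Like ours, the proof of Akrami et al. begins by restricting the bundle sizes.

**EFX for chores.** The closest works are Christoforidis and Santorinaios (2024) and the note of Christoforidis (2026). The note compresses the original instance to four cost levels in order to obtain subadditive and submodular lower bounds. Its non-existence proof (Lemma 8 there) still proceeds by cases on the special chores.

The note also gives a lower bound of $2$ for binary XOS costs, with 255 agents and 764 chores. There each agent splits the chores into two classes, and the proof uses the fact that two of any three chores share a class. The note attributes that cost template to a work it cites as [LLTZ26], which it reports as proving exact non-existence for binary XOS and binary supermodular costs. The pigeonhole step has thus appeared before. Our contribution is a three-agent, six-chore instance in which it does most of the work and the gap is unbounded.

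For additive costs, He and Tao (2026) show that EFX can fail with four or more agents. Additive instances cannot give the theorem proved here, since they always admit a 2-EFX allocation (Garg and Murhekar, 2026). They also admit an exact one when there are at most twice as many chores as agents (Kobayashi et al., 2023). Our proofs use none of these results.

### 1.3 Paper Outline

Section 2 fixes the model. Section 3 contains the construction, its proof, and the two variants. Section 4 concludes.

## 2 Preliminaries

An instance consists of a set $N$ of agents, a finite set $M$ of chores, and a cost function $c_i:2^M\to\mathbb{R}_{\ge0}$ for each $i\in N$. We write $e$ for the singleton $\{e\}$.

**Cost functions.** All cost functions satisfy $c(\emptyset)=0$ and are monotone, meaning that $c(S)\le c(T)$ for $S\subseteq T$. A cost function is *superadditive* if $c(S\cup T)\ge c(S)+c(T)$ for all disjoint $S,T$, and *subadditive* if the reverse inequality always holds. It is *supermodular* if $c(S\cup T)+c(S\cap T)\ge c(S)+c(T)$ for all $S,T$. Since $c(\emptyset)=0$, supermodularity implies superadditivity.

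**Allocations.** An allocation $X=(X_i)_{i\in N}$ partitions all of $M$ into possibly empty bundles, with agent $i$ receiving $X_i$.

**Definition 1 ($\alpha$-EFX).** For $\alpha\ge1$, an allocation $X$ is *$\alpha$-EFX* if
$$c_i(X_i\setminus e)\le\alpha\cdot c_i(X_j)\qquad\text{for all } i,j\in N \text{ and } e\in X_i .$$
It is *EFX* if it is 1-EFX.

## 3 Non-Existence and Inapproximability of EFX

We first prove the main theorem and then apply its proof to two other choices of costs.

### 3.1 The Main Theorem

**Theorem 1.** *For every $k>1$, there is an instance with three agents, six chores, and monotone supermodular costs that has no $\alpha$-EFX allocation for any $1\le\alpha<k$. In particular, for three agents with superadditive costs, EFX allocations need not exist and no finite approximation factor can be guaranteed.*

*Proof.* Let $N=\{1,2,3\}$. The chores and their weights are as follows.

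| | $h$ | $a_1$ | $a_2$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|---|---|
| $w$ | $k$ | $1$ | $1$ | $0$ | $0$ | $0$ |

Agent $i$ splits the chores into the two groups
$$B_{-i}=\{b_1,b_2,b_3\}\setminus b_i\qquad\text{and}\qquad\{h,a_1,a_2,b_i\}.$$
A pair of distinct chores from the same group is a *conflict* for $i$. Set
$$c_i(S)=\sum_{e\in S}w(e)\;+\;k^2\cdot(\text{number of conflicts for $i$ contained in } S).$$
Clearly $c_i$ is monotone and $c_i(\emptyset)=0$. It is supermodular because a conflict contained in $S$ or $T$ is contained in $S\cup T$, and one contained in both is also contained in $S\cap T$.

Suppose that $X$ is $\alpha$-EFX with $1\le\alpha<k$.

**Every bundle is a pair.** Otherwise, some agent $i$ has at least three chores and some agent $j$ has at most one. Two chores of $X_i$ lie in the same group of agent $i$. Removing any other chore $e\in X_i$ leaves this conflict in place, so
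$$c_i(X_i\setminus e)\ge k^2,\qquad\text{whereas}\qquad c_i(X_j)\le k. \tag{1}$$
This violates $\alpha$-EFX.

**Three pairs are impossible.** Let $i$ be the agent who holds $h$. A pair $P$ that avoids $h$ and is not a conflict for $i$ contains a chore of $B_{-i}$, which has weight zero. Hence
$$c_i(h)=k,\qquad\text{whereas}\qquad c_i(P)\le1. \tag{2}$$
Agent $i$ is left with $h$ when she drops her other chore, so both of the other bundles must be conflicts for $i$. They cannot both fit in $\{a_1,a_2,b_i\}$. Thus one of them is $B_{-i}$, and the other, say $X_j$, lies in $\{a_1,a_2,b_i\}$ and so contains a chore $a\in\{a_1,a_2\}$. Since $j\ne i$, the pair $B_{-i}$ consists of $b_j$ and a chore of $B_{-j}$, so it is not a conflict for $j$. Hence
$$c_j(a)=1,\qquad\text{whereas}\qquad c_j(B_{-i})=0. \tag{3}$$
Agent $j$ is left with $a$ when she drops her other chore, so $\alpha$-EFX is violated. ∎

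**Remark.** In the original instance every penalized bundle costs exactly $k^2$, so the costs as printed are not quite superadditive: $c_1(\{a_1,b_2,b_3\})=k^2<c_1(a_1)+c_1(\{b_2,b_3\})$. Adding one penalty per pair on top of the weights, as above, avoids this issue.

### 3.2 Positive Costs and Subadditive Costs

The argument against $X$ uses the costs only through (1), (2) and (3). It rules out $\alpha$-EFX whenever, in each of them, the left-hand cost exceeds $\alpha$ times the right-hand cost. This gives two further statements. The second is due to Christoforidis (2026), and we rescale the costs as in that note.

**Corollary 1.** *For three agents and six chores, the following hold.*

1. *Theorem 1 remains true if all marginal costs are required to be strictly positive.*
2. *There are monotone subadditive costs with no $\alpha$-EFX allocation for any $1\le\alpha<2^{1/3}$.*

*Proof.* Keep the same chores and conflicts.

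For the first part, give weight $4k^2$ to $h$, weight $2k$ to $a_1,a_2$, and weight $1$ to $b_1,b_2,b_3$. Charge $4k^3$ per conflict on top of the weights. These costs are again supermodular, and every marginal cost is at least $1$.

For the second part, let $\lambda=2^{1/3}$. Give weight $\lambda^2$ to $h$, weight $\lambda$ to $a_1,a_2$, and weight $1$ to $b_1,b_2,b_3$. A nonempty bundle costs agent $i$ exactly $\lambda^3=2$ if it contains a conflict for her, and otherwise costs the largest weight in it. These costs are monotone. They are subadditive because every nonempty bundle has cost in $[1,2]$.

The three comparisons become the following.

| | (1) | (2) | (3) |
|---|---|---|---|
| Part 1 | $\ge4k^3$ against $\le4k^2$ | $4k^2$ against $\le2k+1$ | $2k$ against $2$ |
| Part 2 | $\lambda^3$ against $\le\lambda^2$ | $\lambda^2$ against $\le\lambda$ | $\lambda$ against $1$ |

In each entry the left-hand cost is positive. It is at least $k$ times the right-hand cost in the first row, and at least $\lambda$ times the right-hand cost in the second. ∎

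## 4 Conclusion and Future Work

The failure of approximate EFX for three superadditive agents follows from the pigeonhole principle and three cost comparisons. It needs only interactions between pairs of chores, and it does not depend on chores of zero cost. The argument does rely on those interactions, so it leaves untouched the case of three additive agents, which to our knowledge remains open.
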